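# Closed-Loop Evaluation from Censored Histories: A Trichotomy for Finite-State Systems with Exogenous Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a model that fits a randomized log also predict the result of running a new policy for $H$ periods? Coverage of histories gives an answer exponential in $H$. We classify when this cost is necessary for finite-state closed-loop systems with known dynamics. The shocks are exogenous and finitely valued, and their dependence over time is arbitrary.

We assume that the log has an exploration floor and identifies the one-period shock law. Logging is either independent over time or subject to a transitivity condition that nested censoring satisfies. Two finite algebraic tests then give three regimes for the worst-case number of episodes needed at a small fixed accuracy. With a *hidden cycle*, the number is $\exp(\Theta(H))$. With a *hidden omission* but no hidden cycle, it lies between $\exp(\widetilde\Omega(H^{1/3}))$ and $\exp(\widetilde O(H^{1/2}))$, and neither exponent can be improved over the whole class. With neither pattern, it is bounded independently of $H$, provided some action reveals the shock. The same classification governs the transfer from logging KL to closed-loop value for any fitted shock model.

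All three regimes occur in lost-sales inventory, for $(s,S)$, capped base-stock, and base-stock policies, respectively.

**Keywords:** observable histories; off-policy evaluation; censored demand; trajectory KL; finite monoids

## 1 Introduction

An inventory log records demand only up to the stock that was offered. Randomizing the stock level exposes each period's demand with positive probability, but almost never exposes a whole episode. A new policy can nevertheless carry the effect of every past demand in its state.

Xu, Yuan, and Zhan (2026) propose to learn a history-dependent shock law, pass it through a known operational *reactor*, and optimize under the result. They show that the reactor enforces feasibility, contracts KL, and preserves covering numbers. Their passage from logs to decisions, Proposition 3, uses a density ratio between history–action distributions. For a deterministic policy and uniform logging over an action set $\mathcal A$, that ratio is $|\mathcal A|^H$. Their inventory and queueing experiments evaluate one-step decisions only. This leaves open when the reactor supports the implication

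$$
\text{small KL on the log}\quad\Longrightarrow\quad\text{small error in closed loop.}
$$

We answer this question for finite-state systems with exogenous shocks. No Markov, mixing, stationarity, or realizability condition is placed on the shocks.

**Why does the closed loop matter?** A policy and a reactor together form a machine that reads shocks. One obstruction to evaluating it is counting: the machine may cycle through its states in response to events that the log can miss. A second is checking for absence: the machine may remember that some long interval contained no event. Censoring creates many false appearances of such intervals. Under our logging assumptions, and when some action reveals the shock, these are the only obstructions.

**The technical backbone.** Our upper bounds have the form

$$
\text{closed-loop error}\le C\,(\text{logging KL})^{1/\Lambda}.
$$

The effective horizon $\Lambda$ is linear in $H$ under the first obstruction. It lies between $H^{1/3}$ and $H^{1/2}$, up to logarithms, under the second alone. Otherwise, given a revealing action, it is constant. Thus, for such designs, no fixed machine has an episode requirement that grows like $\log H$ or like a power of $H$ at small fixed accuracy.

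**From evaluation to decisions.** Finite-state systems that preserve a total order on their states never incur the exponential cost. In lost-sales inventory, plug-in optimization over all time-varying base-stock policies has a horizon-free guarantee. For an $(s,S)$ policy, a model with exponentially small logging KL can be wrong by a constant per period.

**Organization and contributions.** Section 2 defines the model and the two obstructions. Section 3 states the classification. Section 4 gives its consequences for decisions. Earlier work and complete proofs appear in the appendices. All results are statistical; computational efficiency is not claimed.

## 2 What Can a Censored Log Determine?

### 2.1 Shocks and logs

Let $\Xi$ and $\mathcal A$ be finite. An episode has shocks $\xi_{1:H}\sim P$, where $P$ is any law on $\Xi^H$. Actions do not affect the shocks. At time $t$, the logger draws $a_t\sim\mu_t(\cdot\mid h_t)$ using its observable history and independent randomness. It then observes $\Phi(a_t,\xi_t)$ for a known map $\Phi$. Write $P_\mu$ for the law of the log. Observed covariates can be included as a component of $\xi_t$ that every action displays.

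Two shocks are *confusable* if some action gives them the same observation. Two words $u,v$ over $\Xi$ are confusable, written $u\approx v$, if they have equal length and are confusable letter by letter. An action $a$ is *revealing* if $\Phi(a,\cdot)$ is injective.

**Assumption 1 (Logging design).**

1. ***Exploration.*** Every action has conditional probability at least $p>0$ at every history.
2. ***One-period identification.*** The indicators of the sets $\{\xi:\Phi(a,\xi)=o\}$, over all $a$ and $o$, span $\mathbb R^\Xi$.
3. ***Logging structure.*** Either the actions are iid, or confusability is transitive.

A revealing action implies part 2. Nested censoring has transitive confusability, so it allows arbitrary history-dependent logging above the floor.

### 2.2 Closed-loop machines

A *machine* is a finite set $\mathcal X$ with a known recursion $x_t=\Psi(x_{t-1},\xi_t)$. Its state includes the physical state and the memory of the deployed policy. For an initial state $x_0$ and known rewards $r_t:\mathcal X\times\Xi\to[0,1]$, its value is

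$$
J_P=\frac1H\sum_{t=1}^H\mathbb E_P\,r_t(x_{t-1},\xi_t).
$$

Because a learned law should serve many objectives, we take the worst case over $x_0$ and the rewards. The *transfer modulus* is

$$
\omega_H(\kappa)=\sup_{x_0,r,P,Q}\big\{|J_P-J_Q|:\mathrm{KL}(P_\mu\|Q_\mu)\le\kappa\big\}.
$$

Let $n_H(\varepsilon)$ be the least number of independent logs that suffices, for every $x_0$ and $r$, to estimate $J_P$ within $\varepsilon$ with probability $2/3$ under every $P$. The estimator knows $\mu$.

### 2.3 Two obstructions

A word $w$ induces a map $[w]:\mathcal X\to\mathcal X$, which we call its value. Maps act from left to right, so $[uv]=[u][v]$. They form a finite monoid $\mathcal M$. An element $f$ is *idempotent* if $f^2=f$.

**Definition 1 (Hidden cycle).** The machine has a hidden cycle if there are nonempty words $u\approx v$ whose values $f=[u]$ and $g=[v]$ satisfy

$$
f^2=f,\qquad fg=gf=g\ne f,\qquad g^n=f\ \text{ for some }n\ge2.
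$$

Here $u$ fixes the image of $f$, while $v$ permutes it nontrivially.

**Definition 2 (Hidden omission).** The machine has a hidden omission if there are nonempty words $u\approx v$ and words $\alpha,\beta$ such that $[u]$ and $f=[\alpha uvu\beta]$ are idempotent and

$$
f[\alpha u\beta]f\ne f.
$$

Here a long run of $u$'s is harmless when it contains one $v$, but leaves a trace when the $v$ is missing.

A hidden cycle gives a hidden omission: take $\alpha$ empty and $\beta=v^{n-1}$. A machine is of **type I** if it has no hidden omission, **type II** if it has a hidden omission but no hidden cycle, and **type III** if it has a hidden cycle.

The type is decidable. The pairs $([u],[v])$ with $u\approx v$ nonempty form the finite subsemigroup of $\mathcal M\times\mathcal M$ generated by confusable letters.

## 3 The Trichotomy

Constants may depend on $\Phi$, $p$, and $|\mathcal X|$, but never on $H$ or the shock law. We take $H\ge3$.

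### 3.1 Upper bounds

**Theorem 1 (Transfer under arbitrary temporal dependence).** *Under Assumption 1, for all $\kappa,\varepsilon\in(0,1)$,*

$$
\omega_H(\kappa)\le C\kappa^{1/\Lambda},\qquad n_H(\varepsilon)\le(C/\varepsilon)^{\Lambda}, \tag{1}
$$

*where one may take:*

1. *$\Lambda=C$ if there is no hidden omission and some action is revealing;*
2. *$\Lambda=C\sqrt H(\log H)^C$ if there is no hidden cycle;*
3. *$\Lambda=CH$ for every machine.*

### 3.2 Lower bounds

**Theorem 2 (The cost of each obstruction).** *Assume only the exploration floor. Put $\Lambda=c(H/\log H)^{1/3}$ for a type II machine and $\Lambda=cH$ for a type III machine, with $c>0$ sufficiently small. For all large $H$, there are an initial state, rewards, and laws with $P/3\le Q\le3P$ such that*

$$
J_P-J_Q\ge\frac18,\qquad
\max\{\mathrm{KL}(P_\mu\|Q_\mu),\ \mathrm{TV}(P_\mu,Q_\mu)\}\le e^{-\Lambda}. \tag{2}
$$

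*Consequently, $n_H(\varepsilon)\ge e^\Lambda/3$ for $\varepsilon<1/16$.*

These bounds hold for a realizable class of two laws with bounded likelihood ratios. A small model class therefore does not remove them.

### 3.3 The intermediate exponents

In the *lost-sales design*, $\mathcal A=\Xi=\{0,\dots,K\}$ and $\Phi(a,\xi)=\min\{a,\xi\}$. The action is the stock offered, and every level must be available to the logger in every period. Level $K$ is revealing and level $0$ confuses all demands. Hence the exploration floor implies all of Assumption 1.

The *capped base-stock* policy with target $S\le K$ orders at most one unit per period. Its stock level follows

$$
x_t=\min\{(x_{t-1}-\xi_t)^++1,\ S\},\qquad x_t\in\{1,\dots,S\}. \tag{3}
$$

**Theorem 3 (Both endpoints are sharp).**

1. *There are a three-state type II machine and an iid design satisfying Assumption 1 for which (1) holds with $\Lambda=CH^{1/3}$.*
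2. *Fix an integer $\nu\ge1$. In the lost-sales design with an exploration floor, the machine (3) with $S=\nu+3\le K$ is of type II. It satisfies (2) with $\Lambda=c(H/\log H)^{\nu/(2\nu+2)}$.*

### 3.4 The horizon message

Table 1 collects the results.

Table 1: Episodes needed at a fixed accuracy below $1/16$, under Assumption 1. The first row also requires a revealing action.

| Type | Obstruction | Episodes |
|---|---|---|
| I | None | $O(1)$ |
| II | Hidden omission only | Between $e^{\widetilde\Omega(H^{1/3})}$ and $e^{\widetilde O(H^{1/2})}$ |
| III | Hidden cycle | $e^{\Theta(H)}$ |

## 4 From Evaluation to Decisions

**Corollary 1 (Plug-in regret).** *Suppose a family of policies satisfies (1) with common constants $C,\Lambda\ge1$. Maximizing value under any fitted shock law $Q$ has regret, relative to that family, at most*

$$
2C\,\mathrm{KL}(P_\mu\|Q_\mu)^{1/\Lambda}.
$$

*Given $N$ candidate laws $Q^1,\dots,Q^N$ and $n$ logs, there is a fitted mixture whose expected regret is at most*

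$$
2C\left(\min_j\mathrm{KL}(P_\mu\|Q^j_\mu)+\frac{\log N}{n+1}\right)^{1/\Lambda}.
$$

When $\Lambda$ is constant, neither misspecification nor estimation error acquires an additional horizon factor.

**Corollary 2 (Monotone systems).** *Suppose Assumption 1 holds and every update preserves a fixed total order on the finite set $\mathcal X$. Then (1) holds with $\Lambda=C\sqrt H(\log H)^C$. The updates may vary with time and may use known randomization independent of the shocks.*

**Corollary 3 (Three inventory policies).** *Consider the lost-sales design with an exploration floor.*

1. ***Base stock.*** *The policies $x_t=\max\{x_{t-1}-\xi_t,S_t\}$ satisfy (1) with constant $\Lambda$, uniformly over all target sequences $S_t\in\{0,\dots,K\}$.*
2. ***Capped base stock.*** *The machine (3) is of type II for $3\le S\le K$.*
3. ***Reorder points.*** *The $(s,S)$ policy, which restores stock to $S$ when it falls to $s$ or below, is of type III for $0\le s\le S-2$ and $S\le K$.*

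The same log can thus support very different guarantees for policies that are all standard in practice.

## 5 Conclusion

A known reactor can replace coverage of complete histories, even when the shocks have unrestricted memory. Under the stated designs, two finite tests on the closed loop determine whether the remaining cost is constant, stretched exponential, or exponential.

The classification has limits. It requires exogenous shocks and concerns worst-case laws and rewards. The constants can be large. We do not determine the exact exponent of every type II machine. Without a revealing action, we characterize the boundary of the exponential regime but not that of the constant regime.

## A Related Work and Additional Comparisons

**Observable-history learning.** Xu, Yuan, and Zhan (2026) supply the reactor formulation and the joint-KL learning bounds. Their model also allows shocks that depend on actions. In the exogenous finite-state case, Theorem 1 replaces their history-coverage step, and Theorem 2 limits what any replacement can achieve.

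**Off-policy evaluation.** Importance sampling needs no model of temporal dependence but can cost exponentially in the horizon (Precup et al., 2000). Hu and Wager (2023) obtain guarantees under partial observation from mixing. Zhang and Jiang (2025) use realizability, belief coverage, and revealing conditions on a latent state. Our structural conditions concern only the known machine and the logging design.

**Exogenous inputs and censored demand.** Fully observed inputs permit direct replay of a policy (Madeka et al., 2022; Sinclair et al., 2023). Madeka et al. also treat censoring under an accuracy assumption on imputation. Qin et al. (2026) and Han et al. (2026) give censored-inventory bounds in terms of per-period demand laws and coverage. We address the joint law over an episode.

**Population recovery.** The closest statistical results estimate the probability of a single string from corrupted samples (Dvir et al., 2012). Erasures allow dimension-free estimation (Moitra and Saks, 2013), whereas bit flips produce a stretched exponential with exponent $1/3$ (Polyanskiy et al., 2017; De et al., 2020). We borrow their use of duality and analytic continuation. Here the target is the output of an arbitrary finite machine, and a hidden omission turns censoring into false-positive noise. The rotation argument in Appendix C.7 comes from work on polynomials on arcs (Borwein and Erdélyi, 1997).

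**Automata and query complexity.** Aaronson et al. (2019) prove a quantum query trichotomy for regular languages, building on Schützenberger (1965). Appendix C.5 adapts their recursion to machines whose cycles are visible in the log. Quantum algorithms serve only to produce approximating polynomials. The two classifications differ: detecting one occurrence of a letter takes order $\sqrt H$ quantum queries but is horizon-free here, given a revealing action. Definition 2 is a censoring-dependent relative of the identity defining the monoid variety DA (Tesson and Thérien, 2002). Our use of factorization forests follows Pin and Weil (1997). The second part of Theorem 3 uses bounded indistinguishability in the sense of Bogdanov et al. (2016).

## B Notation Summary

| Symbol | Meaning |
|---|---|
| $P,\ P_\mu$ | Shock law and induced log law |
| $\delta$ | $\mathrm{TV}(P_\mu,Q_\mu)$ |
| $u\approx v$ | Letterwise confusability |
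| $[w],\ \mathcal M$ | Value of a word and the monoid of values |
| $\lambda(A)$ | Level of $A\in\mathcal M$, defined in C.2 |
| $y$ | A record of actions and observations |

## C Proofs of the Theoretical Results

### C.1 Two reductions

**Lemma 1.** *For Theorem 1, it suffices to prove under iid logging that each stage reward $F=r_t(x_{t-1},\xi_t)$ satisfies*

$$
|\mathbb E_PF-\mathbb E_QF|\le C\delta^{1/\Lambda}, \tag{4}
$$

*with $\Lambda\ge1$ of the stated order.*

*Proof.* Suppose confusability is transitive. When action $a$ is logged, keep it and its observation with probability $p/\mu_t(a\mid h_t)$. Otherwise report only the confusability class of the shock, which the observation determines.

Given the shocks and the past, each action is now kept with probability $p$. The result is an iid design with one extra action that displays the class. It has the same confusability relation and retains identification and any revealing action. Its total variation is at most $\delta$, so (4) carries over to the original design.

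Averaging over $t$ and applying Pinsker's inequality bounds $\omega_H$.

For $n_H$, let $F$ now be the average reward and let $\mathsf K$ be the kernel from shocks to logs. Put $B=(2C/\varepsilon)^\Lambda$. By (4), $|\mathbb E_PF-\mathbb E_QF|\le\varepsilon/2+B\delta$. The finite-dimensional minimax theorem gives

$$
\min_{\|g\|_\infty\le B/2}\ \max_{P,Q}\,(P-Q)(F-\mathsf Kg)
=\max_{P,Q}\{(P-Q)F-B\delta\}\le\varepsilon/2.
$$

After adding a constant, $g$ is an estimator with bias at most $\varepsilon/4$ and range of length at most $B$. Averaging $O(B^2/\varepsilon^2)$ copies proves (1), after enlarging the constants. □

### C.2 Levels and completion

For $A,B\in\mathcal M$, write $A\,\mathcal R\,B$ if $A\mathcal M=B\mathcal M$, and $A\,\mathcal L\,B$ if $\mathcal MA=\mathcal MB$. Let $\mathcal H$ be the intersection of these relations. Define the *level*

$$
\lambda(A)=|\mathcal M|-|\mathcal MA\mathcal M|,
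$$

and write $\lambda(w)=\lambda([w])$. Extending a word on either side cannot lower its level. We use the following standard facts about finite monoids (Pin, 1986).

- $\lambda(AB)=\lambda(A)$ if and only if $AB\,\mathcal R\,A$. Likewise, $\lambda(AB)=\lambda(B)$ if and only if $AB\,\mathcal L\,B$.
- If $A\,\mathcal L\,B$, then $AC\,\mathcal L\,BC$.
- If $A\,\mathcal R\,AC$, right multiplication by $C$ maps the $\mathcal H$-class of $A$ onto that of $AC$.
- The $\mathcal H$-class of an idempotent is a group with that idempotent as identity.

A word is *consistent* with a record $y$ if it produces the recorded observations under the recorded actions. Any two words consistent with $y$ on the same interval are confusable.

**Lemma 2 (Completion).** *Suppose there is no hidden cycle. Let $w$ have length $n$ and be consistent with $y$. Let $i$ and $j$ be the lengths of its shortest prefix and shortest suffix of level $\lambda(w)$.*

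1. *If $i+j>n$, then $w_{i+1:n}$ has level below $\lambda(w)$.*
2. *If $i+j\le n$, then $y$ and the values of that prefix and suffix determine $[w]$.*

*Proof.* Part 1 follows from the minimality of $j$.

For part 2, put $X=[w]$. The two given values determine its $\mathcal R$- and $\mathcal L$-classes, hence its $\mathcal H$-class. Split $w$ after position $i$ to write $X=AB$ with $A\,\mathcal R\,X$ and $B\,\mathcal L\,X$. Then $X=XZX$ for some $Z\in\mathcal M$.

Let $X'$ be the value of another consistent word, lying in the same $\mathcal H$-class. The element $f=XZ$ is idempotent, and $g=X'Z$ lies in its group. Appending a common word for $Z$ represents $f$ and $g$ by confusable words. Since there is no hidden cycle, $g=f$. Finally $X'\in\mathcal MX$, so

$$
X'=X'ZX=gX=fX=X. \qquad\square
$$

### C.3 Transfer for a bounded number of searches

A *term of width $b$* prescribes the shocks at no more than $b$ times. A *search* takes an ordered list of terms and returns the first true entry, or reports that none is true. The list can be arbitrarily long. Reading one shock is a search of width one.

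**Lemma 3.** *Suppose logging is iid and a revealing action has probability at least $p$. Suppose that, for every record $y$, a procedure with at most $k$ adaptive searches of width $b$ computes $F(\xi)\in[0,1]$ on all consistent words. Then*

$$
|\mathbb E_PF-\mathbb E_QF|\le2^{k+1}\delta^\theta,
$$

*where $\theta>0$ depends only on $p$ and $b$.*

*Proof.* **Separating the reveals.** Using an extra coin, mark some revealing actions so that each time is marked with probability $p/2$. At an unmarked time, put the logged pair in $y$. At a marked time, draw a fresh action from its conditional law given no mark, and compute its observation from the revealed shock. The marks are then iid and independent of $(\xi,y)$.

**A thinned run.** Keep each time independently with probability $z$. Run the procedure for $y$, accepting a term only if it is true and all its times are kept. Output zero if the procedure becomes undefined or needs more than $k$ searches.

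Let $G(z)$ be the difference between the expected outputs under $P$ and $Q$. It is a polynomial, and $G(1)=\mathbb E_PF-\mathbb E_QF$. For $0\le z\le p/2$, the run can be simulated from the log by thinning the marks. Hence $|G(z)|\le\delta$ on that interval.

**A complex bound.** Fix $(\xi,y)$ and expose the keep bits only as needed. Skip every false term and every term containing a time already found to be unkept. For any other term, expose all its bits; call this an *attempt*.

At a real keep rate $s\ge p/8$, each attempt succeeds with conditional probability at least $\sigma=(p/8)^b$. Comparison with $k$ geometric variables shows that the total number $N$ of attempts satisfies

$$
\mathbb E_s(1+\sigma/2)^N\le\left(\frac{2+\sigma}{1+\sigma}\right)^k\le2^k.
$$

For complex $z$, put $s(z)=1-|1-z|$. The open set

$$
\Omega=\{z:s(z)>p/8,\ |z|<(1+\sigma/2)^{1/b}s(z)\}
$$

contains $[p/4,1]$. A leaf of the exposure tree with $i$ kept bits and $j$ unkept bits has weight $z^i(1-z)^j$. Its modulus is $(|z|/s(z))^i$ times its probability at rate $s(z)$. Since $i\le bN$, summing over leaves gives $|G|\le2^{k+1}$ on $\Omega$.

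Choose a bounded convex neighborhood $U$ of $[p/4,1]$ with closure in $\Omega$. Let $\theta>0$ be the harmonic measure at $1$ of the slit $[p/4,p/2]$ in $U\setminus[p/4,p/2]$. Subharmonicity of $\log|G|$ gives

$$
|G(1)|\le\delta^\theta(2^{k+1})^{1-\theta}. \qquad\square
$$

### C.4 Proof of Theorem 1, part 1

We use the factorization forest theorem (Simon, 1990). Every nonempty word has an ordered factorization tree of height at most $9|\mathcal M|$ whose leaves are its letters. Each internal node either has two children, or has children that all share one idempotent value.

Define the *skeleton* of a leaf to be its position. The skeleton of an internal node is the union of those of its first and last children. A word's skeleton has at most $b=2^{9|\mathcal M|}$ positions.

**Lemma 4 (Short certificates).** *Suppose there is no hidden omission. Let $w'\approx w$ agree with $w$ on its skeleton. For every $X\in\mathcal M$,*

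$$
\lambda(X[w])>\lambda(X)\quad\Longrightarrow\quad\lambda(X[w'])>\lambda(X).
$$

*The same holds with $X$ on the right.*

*Proof.* Write $A\preceq B$ if, for all $X,U,V\in\mathcal M$,

$$
XUAV\,\mathcal R\,X\quad\Longrightarrow\quad XUBV\,\mathcal R\,X.
$$

This is a preorder compatible with multiplication. We claim that

$$
e[v]e\preceq e\qquad\text{whenever }u\approx v\text{ and }e=[u]\text{ is idempotent}. \tag{5}
$$

Suppose $XUe[v]eV\,\mathcal R\,X$. Choose $Z$ so that $A=Ue[v]eVZ$ satisfies $XA=X$. Choose $n\ge1$ so that $f=A^n$ is idempotent, and put $V'=VZA^{n-1}$. Then $f=Ue[v]eV'$.

Absence of a hidden omission gives $fUeV'f=f$. Since $Xf=X$, we obtain $XUeV'f=X$. Thus $XUeV\,\mathcal R\,X$, proving (5).

We now prove $[w']\preceq[w]$ by induction on the tree. Leaves agree, and binary nodes follow from compatibility. At any other node, the children share an idempotent value $e$. The middle children together form a word $u$ of value $e$. If $v$ is the corresponding part of $w'$, induction on the two outer children and (5) give

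$$
[w']\preceq e[v]e\preceq e=[w].
$$

Taking $U=V=1$ proves the first assertion. Definition 2 is invariant under reversal, which gives the second. □

Fix $y$, a starting position, and $X\in\mathcal M$. One search of width $b$ finds the first time at which multiplication by the subsequent shocks raises the level of $X$. To build its list, go through the possible endpoints in increasing order. For each endpoint, list all terms that force a rise by that time on every consistent word. No true entry occurs too early, and Lemma 4 supplies a true entry at the correct endpoint.

We compute the value of a word $w$ on any interval recursively.

1. Start with the empty prefix. Search for the next position at which the prefix level rises. If there is one, recursively evaluate the prefix ending just before it, read its letter, and repeat. This finds the shortest prefix of level $\lambda(w)$ and its value.
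2. Do the same from the right.
3. If the resulting prefix and suffix overlap, recursively evaluate the part after the prefix and multiply. Otherwise apply part 2 of Lemma 2.

Lemma 2 applies because a hidden cycle would give a hidden omission. Each call makes $O(|\mathcal M|)$ searches and recursive calls. Every recursive call concerns a word of strictly smaller level. The total number of searches is therefore bounded in terms of $|\mathcal M|$ alone.

Evaluating $[\xi_{1:t-1}]$ and reading $\xi_t$ determines the stage reward. Lemma 3 gives (4) with constant $\Lambda$. □

### C.5 Proof of Theorem 1, parts 2 and 3

We use two published facts. Quantum search decides whether any of $N$ tests accepts with $O(\sqrt N)$ calls and bounded error (Grover, 1996; Boyer et al., 1998). Each output probability of a $T$-query quantum algorithm is a sum of functions of at most $2T$ input letters (Beals et al., 2001). Bounded-error subroutines are amplified and run reversibly, at the cost of logarithmic factors.

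**Lemma 5.** *Suppose there is no hidden cycle. For each fixed $y$, the value of a consistent word of length $n\le H$ can be computed with bounded error using $O(\sqrt n(\log H)^C)$ quantum queries.*

*Proof.* We construct algorithms $\mathsf A_r$ that return $[w]$ if $\lambda(w)<r$ and report failure otherwise. The algorithm $\mathsf A_0$ always fails. Suppose $\mathsf A_r$ has the stated complexity on every interval.

**Testing whether $\lambda(w)>r$.** First search for a letter of level above $r$. Any other minimal factor of level above $r$ has the form $\sigma v\sigma'$, where $\sigma,\sigma'$ are letters.

Its interior satisfies $\lambda(v)<r$. Otherwise $\sigma v$ and $v$ both have level $r$, so $[\sigma v]\,\mathcal L\,[v]$. This gives $[\sigma v\sigma']\,\mathcal L\,[v\sigma']$, contrary to minimality. The same argument and its reversal show that every split $v=v_1v_2$ satisfies

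$$
\lambda(\sigma v_1)>\lambda(v_1),\qquad\lambda(v_2\sigma')>\lambda(v_2).
$$

Fix a cut between letters and a power of two $L\ge2$. Extend a word from the cut for up to $L$ positions in either direction. In each direction, $\min\{\lambda,r\}$ rises at most $r$ times. Binary search with $\mathsf A_r$ finds these positions.

For each pair of such positions, one on each side, apply $\mathsf A_r$ to the interior. If it succeeds, read the end letters and accept when the resulting level exceeds $r$. This test uses $\sqrt L\,\mathrm{polylog}(H)$ queries. It detects every minimal factor of length at most $L$ that crosses the cut.

A factor with length in $(L/2,L]$ crosses a cut at a multiple of $L/2$. Quantum search over these $O(n/L)$ cuts, for each $L\le2n$, decides whether $\lambda(w)>r$ with $\sqrt n\,\mathrm{polylog}(H)$ queries.

**Computing the value.** If $\lambda(w)<r$, use $\mathsf A_r$. If $\lambda(w)=r$, find the shortest prefix and suffix of level $r$ by binary search. For $r=0$ they are empty. Otherwise each is evaluated by one call to $\mathsf A_r$ and one letter query. Lemma 2 finishes with at most one more call.

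This constructs $\mathsf A_{r+1}$. There are only $|\mathcal M|$ levels, so the accumulated logarithmic factors have bounded degree. □

Fix a stage reward $F$ and $\eta\in(0,1/2]$. By amplification, there are functions $g_y:\Xi^H\to[0,1]$ within $\eta$ of $F$ on words consistent with $y$. Each is a sum of functions of at most

$$
D=\big\lceil C\sqrt H(\log H)^C\log(1/\eta)\big\rceil
$$

letters.

Let $W$ be the one-period kernel from shocks to logged pairs. Identification supplies a matrix $V$ with $WV=I$ and absolute row sums at most a constant $C_1$. Fix $\sigma_0\in\Xi$, and define signed kernels

$$
R_0(y;y',\sigma)=\mathbf1\{y'=y,\ \sigma=\sigma_0\},\qquad
R_1(y;y',\sigma)=V(y,\sigma)W(\sigma,y').
$$

Put $R_z=(1-z)R_0+zR_1$. The kernel $WR_z$ outputs an ordinary logged pair together with a letter. Independently of that pair, the letter is the true shock with probability $z$ and is $\sigma_0$ otherwise.

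Apply this kernel at every time, and evaluate $g_y$ on the resulting letters. Let $G(z)$ be the difference of expectations under $P$ and $Q$. Then $G$ has degree at most $D$, and

$$
|G(1)-(\mathbb E_PF-\mathbb E_QF)|\le2\eta.
$$

The absolute row sums of $R_z$ are at most $1+C_1z$. Hence $|G(z)|\le2e^{C_1}\delta$ on $[0,1/H]$. Chebyshev's extremal inequality gives

$$
|\mathbb E_PF-\mathbb E_QF|\le2\eta+2e^{C_1}(4H)^D\delta\le2\eta+C\eta^{-\Lambda}\delta,
$$

with $\Lambda=C\sqrt H(\log H)^C$ for a larger $C$. Take $\eta=\delta^{1/(\Lambda+1)}$, letting $\eta\downarrow0$ if $\delta=0$. If this choice exceeds $1/2$, the required bound is trivial. This proves part 2.

For part 3, apply $V^{\otimes H}$ directly. The error is at most $\min\{1,2C_1^H\delta\}\le C\delta^{1/H}$. □

### C.6 Proof of Theorem 2

**Reduction to erased slots.** Our shock sequences are fixed outside disjoint *slots*. Each slot holds one of two confusable words of length $d$.

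At each time in a slot, choose an action that confuses the two possible letters. Implement the logger by forcing that action with probability $p$ and otherwise using its residual distribution. These coins can be tossed in advance. If all $d$ actions are forced, the slot's observations do not depend on its contents.

The log can therefore be simulated from an experiment that hides each slot independently with probability $b=p^d$ and displays all the others. It suffices to bound total variation in that experiment.

**From states to rewards.** Suppose that, at a time $T\le H/2$, the state lies in the image of an idempotent $f$ represented by a nonempty word. Suppose also that

$$
P(x_T=q)-Q(x_T=q)\ge1/2.
$$

Continue with copies of that word. Since $f$ fixes its image, paths from distinct image states never meet. After time $T$, give reward one exactly on the path from $q$. The value gap is at least $1/4$.

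Replace the laws by $(3P+Q)/4$ and $(P+3Q)/4$. The gap is now at least $1/8$, and likelihood ratios lie in $[1/3,3]$. The logging KL is at most $\log3$ times the original total variation. Adjusting $c$ then gives (2). The bound on $n_H$ follows because $n$ logs have total variation at most $ne^{-\Lambda}$.

**Type III.** Take $u,v,f,g$ from Definition 1. Start at a state $q$ in the image of $f$ whose $g$-orbit has length $\ell\ge2$. Use $m=\lfloor H/(2d)\rfloor$ slots, and let $N$ count those containing $v$.

Condition the uniform law on $N\equiv0\pmod\ell$ to obtain $P$, and on $N\equiv1\pmod\ell$ to obtain $Q$. The final states are $q$ and $qg\ne q$, respectively.

Expand $\ell\mathbf1\{N\equiv i\}$ in $\ell$th roots of unity. For each root $\zeta\ne1$, the complex product measure with slot weights $(1/2,\zeta/2)$ has, after erasure, total mass in absolute value

$$
\left(1-b+b|1+\zeta|/2\right)^m\le\rho^m
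$$

for some constant $\rho<1$. After normalization, each conditional experiment is within $2\ell\rho^m$ of the uniform experiment in $\ell_1$. Their total variation is therefore $e^{-\Omega(H)}$.

**Type II: blocks.** Take the words in Definition 2, and let $w_f=\alpha uvu\beta$. A block is

$$
w_f\,\alpha u\,(\ell\text{ slots})\,u\beta\,w_f.
$$

An *empty* block has $u$ in every slot. A *single* block has $v$ in one uniformly chosen slot and $u$ elsewhere. Their values are $g=f[\alpha u\beta]f$ and $f$, respectively.

If $g$ permuted the image of $f$, these confusable blocks would form a hidden cycle. So some $q$ in the image of $f$ is outside the image of $g$. Starting from $q$, a sequence of blocks ends at $q$ exactly when none is empty.

**Type II: flags.** Consider an observation of a block that displays no $v$ and hides a specified set of $i$ slots. Its probability under a single block is $i/\ell$ times its probability under an empty block. Under an empty block, the event $i<b\ell/2$ has probability $\tau\le e^{-b\ell/8}$.

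Let $\mathsf D$ be the empty-block observation law conditioned on the complementary event. When $\tau\le1/2$, the two observation laws can be written as

$$
\text{empty}=(1-\tau)\mathsf D+\tau\mathsf D_0,\qquad
\text{single}=\gamma\mathsf D+(1-\gamma)\mathsf D_1,\qquad\gamma=b/4. \tag{6}
$$

It thus suffices to observe *flags*. An empty block announces its kind with probability $\tau$, and a single block does so with probability $1-\gamma$. Other blocks say nothing.

Suppose $j$ of $m$ blocks are empty, at uniformly chosen positions. The two flag counts are sufficient, and their generating function is

$$
A^jB^{m-j},\qquad A=1-\tau+\tau z_1,\quad B=\gamma+(1-\gamma)z_2. \tag{7}
$$

**Type II: matching moments.** Approximating $\mathbf1\{j=0\}$ within $1/3$ on $\{0,\dots,J\}$ requires degree $\Omega(\sqrt J)$ (Nisan and Szegedy, 1994). Linear-programming duality therefore gives probability laws $\pi^+,\pi^-$ on that set with

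$$
\pi^+(0)\ge2/3,\qquad\pi^-(0)=0,\qquad
\mathbb E_{\pi^+}j^k=\mathbb E_{\pi^-}j^k\quad(0\le k<r), \tag{8}
$$

where $r=\lceil c_0\sqrt J\rceil$ and $c_0\in(0,1)$ is universal.

Take $J=\lfloor m^{2/3}\rfloor$ and $\ell=\lceil(8/b)\log m\rceil$, so $\tau\le1/m$. Draw the number of empty blocks from $\pi^+$ under $P$ and from $\pi^-$ under $Q$. The probabilities of ending at $q$ differ by at least $2/3$.

Let $\Gamma$ be the difference of the two generating functions. Put $\eta=r/(40J)$, and take $|z_1|=|z_2|=1$ and $m$ large.

If $|1-z_2|\ge\eta$, then $|B|^2\le1-\gamma(1-\gamma)\eta^2$. Hence

$$
|\Gamma|\le2|B|^{m/2}\le2e^{-cm^{1/3}}.
$$

Otherwise $|A-1|,|B-1|\le\eta$, so $|A/B-1|\le4\eta$. Expand $(A/B)^j$ about one. By (8), the first $r$ terms cancel, and

$$
|\Gamma|\le2\sum_{k\ge r}\binom Jk(4\eta)^k\le2\sum_{k\ge r}(e/10)^k\le Ce^{-cm^{1/3}}.
$$

There are at most $(m+1)^2$ coefficients, each bounded by the supremum of $|\Gamma|$ on the torus. The total variation is therefore $e^{-\Omega(m^{1/3})}$. We can fit $m=\Theta(H/\log H)$ blocks into $H/2$ periods, which proves the claim. □

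### C.7 Proof of Theorem 3

A machine whose updates preserve a total order has no hidden cycle, because an order-preserving permutation of a finite chain is the identity. Both machines below have this property.

**Part 1.** Let $\Xi=\{0,1,\#\}$ and order the states as $\text{alarm}<\text{waiting}<\text{served}$. Alarm is absorbing. Letter $0$ does nothing, letter $1$ moves waiting to served, and $\#$ moves a non-alarm state down one step. Taking $u=0$, $v=1$, $\alpha$ empty, and $\beta=\#$ gives a hidden omission.

The logger reveals the shock with probability $1/2$. Otherwise it reports only whether the shock is $\#$. Let $R_i$ indicate a reveal.

The visible letters $\#$ divide time into segments. For a segment $I$,

$$
\widehat E_I=\prod_{i\in I}(1-2R_i\mathbf1\{\xi_i=1\})\in\{-1,1\}
$$

is unbiased for the indicator that $I$ contains no $1$. Given the shocks, these estimators are independent across segments.

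Start in the waiting state. Let $N$ count the segments completed before time $t$ that contain no $1$. Let $h$ be $\mathbf1\{\xi_t=\sigma\}$ for some letter $\sigma$, optionally multiplied by the indicator that the unfinished segment contains no $1$ before time $t$. This $h$ has an unbiased estimator bounded by two that uses no completed segment. Put

$$
G(z)=\mathbb E_P[z^Nh]-\mathbb E_Q[z^Nh].
$$

The law of $(x_{t-1},\xi_t)$ is a fixed linear function of the law of $\xi_t$ and the finitely many quantities $\mathbb E[\mathbf1\{N=0\}h]$. The laws of $\xi_t$ differ by $O(\delta)$, so it suffices to bound $G(0)$.

Estimate $z^N$ by $\prod_I(1+(z-1)\widehat E_I)$. At $z=e^{i\theta}$, each factor has modulus at most $e^{\theta^2}$. Thus $|G(e^{i\theta})|\le4\delta e^{H\theta^2}$, while $|G|\le2$ on the unit disk.

Apply the maximum principle to $\prod_{j=0}^{L-1}G(ze^{2\pi ij/L})$. On the unit circle, one factor has argument within $\pi/L$ of zero. Hence

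$$
|G(0)|^L\le2^{L+1}\delta\,e^{\pi^2H/L^2}.
$$

Taking $L=\lceil H^{1/3}\rceil$ proves (4). For the initial state served, treat the first segment as containing a $1$. The initial state alarm is immediate.

**Part 2.** In (3), demands $0,1,2$ act as an up step, a pause, and a down step. Take $u$ to be a pause, $v$ a down step, $\alpha$ an up step, and $\beta$ empty. Then $f$ maps $x$ to $\min\{x,S-1\}$, whereas $f[\alpha u]f$ sends $1$ to $2$. So the machine is of type II whenever $S\ge3$.

Let $S=\nu+3$. A *gadget* with parameter $j\in\{0,\dots,\nu\}$ has three parts:

1. $k$ blocks, each consisting of an up step followed by $\ell$ slots;
2. one up step and one down step;
3. $k$ blocks, each consisting of a down step followed by $\ell$ slots.

A single block reverses its first step in one uniformly chosen slot and pauses in the others. An empty block only pauses after its first step. In each of parts 1 and 3, independently choose $j$ blocks uniformly to be empty.

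The unconstrained walk has net displacement zero, maximum $j+1$, and minimum at least $-1$. Every gadget therefore fixes state $2$. It fixes state $3$ unless $j=\nu$, in which case it sends $3$ to $2$.

Give $j$ weights $2^{1-\nu}\binom\nu j$ on one parity class. Call the gadget *active* for the class containing $\nu$, and *inactive* for the other.

Use the flags (6), with $\ell=O(\log k)$ chosen so that $\tau\le1/k$. By (7), the difference of the two flag generating functions is

$$
2^{1-\nu}(BB')^{k-\nu}(AA'-BB')^\nu,
$$

where primes refer to part 3.

Let $\|\cdot\|_1$ denote the sum of absolute coefficients, which is submultiplicative. We have $\|AA'-1\|_1\le4\tau$. Unimodality of the binomial law gives $\|(1-B)B^n\|_1=O(n^{-1/2})$. Since

$$
AA'-BB'=(AA'-1)+(1-B)+B(1-B'),
$$

it follows that $\|(BB')^n(AA'-BB')\|_1=O(\tau+n^{-1/2})$. Take $n=\lfloor(k-\nu)/\nu\rfloor$. The two gadget observation laws then have total variation $\sigma=O(k^{-\nu/2})$. They can be simulated by revealing the gadget's kind with probability $\sigma$.

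Concatenate $m$ gadgets, starting from state $3$. Apply (8) with $J=\lfloor m/2^\nu\rfloor$. Draw $i$ from $\pi^+$ or $\pi^-$, and activate a uniformly chosen set of $2^\nu i$ gadgets. The probability of ending at $3$ is at least $2/3$ in the first case. In the second it is at most $(1-2^{1-\nu})^{2^\nu}<1/6$.

Any fewer than $r=\Theta(\sqrt m)$ activation indicators have the same law in both cases, since their probabilities are polynomials in $i$ of degree below $r$. Choose $k=\lceil Cm^{1/\nu}\rceil$ so that $m\sigma\le r/10$. The total variation is at most

$$
\Pr\{\mathrm{Bin}(m,\sigma)\ge r\}\le(e/10)^r.
$$

The construction has length $O(m^{1+1/\nu}\log m)$. Take $m=\Theta((H/\log H)^{\nu/(\nu+1)})$ so that it fits into $H/2$ periods, and finish as in C.6 using pauses. □

### C.8 Proofs of the corollaries

*Corollary 1.* Plug-in regret is at most twice the largest value error. Proposition 2 of Xu, Yuan, and Zhan (2026), the progressive-mixture bound, supplies a mixture of $N$ candidate log laws with expected excess KL at most $\log N/(n+1)$. This is the log law of the same mixture of shock laws. Apply Jensen's inequality. □

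*Corollary 2.* There are finitely many tables assigning a monotone update to each shock. Add the table used at time $t$ as a component of the shock that every action displays. Assumption 1 is preserved, and the enlarged machine has no hidden cycle. Apply Theorem 1 with the table sequence fixed. For randomized updates, condition on the independent randomness and average. □

*Corollary 3.* In part 1, set $S_0=x_0\le K$. Then

$$
x_t=\max_{0\le j\le t}\Big(S_j-\sum_{i=j+1}^t\xi_i\Big).
$$

A term involving $K$ positive demands is nonpositive and can be discarded. The positions and sizes of the last $K$ positive demands therefore determine the state. Each stage reward needs at most $K+1$ searches of width one, so Lemmas 3 and 1 apply uniformly over target sequences.

Part 2 was proved in C.7. In part 3, demand zero fixes $\{s+1,\dots,S\}$ and demand one permutes it cyclically. These demands are confusable, so they form a hidden cycle. □
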